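# Co-Training without Natural Views: Random Deletion Makes Every Split of Soft, Spectrally Independent Features Expand

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of iterative co-training assumes that the two views of the data expand. In applications the views are often made by cutting a single feature set in two, and it has been unclear why such a cut should expand when the features interact in complicated ways.

We answer this for $n$ binary features whose distribution on the positive class meets two conditions: flipping one feature changes the probability by a bounded factor, and the covariance matrix has bounded norm under every conditioning. Delete each feature with probability $\theta\ge 1/n$, once and for all. Then, with high probability, *every* split of the remaining features has expansion $(\theta/\log n)^{O(1)}$ on sets of inverse-polynomial mass. If the distribution also satisfies a log-Sobolev inequality, every split has expansion $\Omega(\theta/\log n)$ on all sets, and maximal correlation $1-\Omega(\theta/\log n)$. The correlation bound is optimal for $\theta\ge n^{-1/2}$. The deletion is necessary: without it, every balanced split can have expansion $O(1/\sqrt n)$.

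## 1 Introduction

Co-training [8] learns from unlabeled examples by letting classifiers on two views teach each other. Its first analysis required the views to be independent given the label. Balcan, Blum and Yang [4] showed that, for learners that make no confident mistakes, it is enough that the positive class *expands*: no pair of confident sets, one in each view, may nearly coincide unless both are nearly empty or nearly everything. Assumptions of this kind now also underlie the theory of self-training [24].

This leaves open why data should expand. Expansion is a condition on all pairs of sets in two exponentially large spaces, and many problems do not come with two views at all. Nigam and Ghani [20] found that co-training can work when the features are split at random, and later methods search for a good split [12]. Such views can share a linear number of bits of information. One would like a simple condition on the features that guarantees expansion.

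We show that a condition on second moments suffices. Suppose that, on the positive class, no binary feature is nearly determined by the others (*softness*), and the covariance matrix stays bounded whichever features we condition on (*spectral independence*). No graphical structure is assumed, and interactions may have any order. Discard a random one percent of the features. Then all splits of the rest have inverse-polylogarithmic expansion on sets of inverse-polynomial mass. Under an additional log-Sobolev inequality, they satisfy the definition of [4] as stated, with $\epsilon=\Omega(1/\log n)$. The split may be natural, random, or chosen by an adversary who has seen the deletion. Whether each view suffices for classification is a separate question, which we address for conjunctions in Corollary 1.

The closest earlier results come from the study of Gibbs samplers. Spectral independence [2] controls random subsets of features that are *redrawn for every example* [16]. There a function is fixed first and the subset is drawn afterwards, whereas co-training builds its confident sets after the views are fixed. For fixed subsets, constant bounds are known for spectrally independent spin systems on graphs of bounded degree [7] and for Ising models under a spectral condition [10]. Both results use the form of the model. Peyre's general bound [21] is the norm of a matrix of worst-case pairwise correlations, and is informative when that norm is below one. The swap-walk bounds of [1, 14] become trivial for views of linear size under our assumptions. General comparisons between Gibbs samplers lose polynomial factors [17], and Section 4 shows that without deletion a polynomial loss is unavoidable.

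Our main technical result is that deleting random features smooths the distribution of the others. The discrete Hessian of its logarithm, which can have norm of order $n$ before the deletion, typically has norm $O(\log n)$ afterwards. To prove this we reveal the features in random order, as in [13, 11], and apply matrix concentration to that order both forwards and backwards. The use of both directions is in the spirit of Lyons and Zheng [19]. A discrete Bochner identity, of the kind used in [9], then handles all splits at once.

Section 2 gives the assumptions and some examples. Section 3 proves the main theorem. Section 4 shows that the correlation bound is tight and that neither the deletion nor the two basic assumptions can be dropped.

## 2 Notation, Definitions, and Assumptions

Let $\mu$ be the distribution of the features of a positive example, on $\{\pm1\}^n$ with $n\ge3$, and let $X\sim\mu$. For $U\subseteq[n]$, write $\mu_U$ for the law of $X_U$, $E_U$ for expectation given $X_U$, and $\Sigma^U=\mathrm{Cov}(X\mid X_U)$. We abbreviate $U\cup\{k\}$ to $U+k$. The point $x^j$ is $x$ with feature $j$ flipped, $x^{jk}=(x^j)^k$, and $\partial_j\phi(x)=\phi(x^j)-\phi(x)$. Matrices carry the operator norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

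### 2.1 Expansion of a split

A *split* is a pair of disjoint sets $A,B\subseteq[n]$, with views $X_A$ and $X_B$.

**Definition 1** ([4]) *The split is $\epsilon$-**expanding** if, for every event $\mathbf S_1$ determined by $X_A$ and every event $\mathbf S_2$ determined by $X_B$,*
$$\Pr(\mathbf S_1\oplus\mathbf S_2)\ge\epsilon s,\qquad\text{where } s=\min\left[\Pr(\mathbf S_1\wedge\mathbf S_2),\Pr(\overline{\mathbf S_1}\wedge\overline{\mathbf S_2})\right].$$

The *maximal correlation* of the split is given by
$$1-\mathrm{corr}(A,B)^2=\min_{f,g}\frac{E(f(X_A)-g(X_B))^2}{\mathrm{Var}\,f(X_A)}.$$
If $f$ and $g$ are the indicators of $\mathbf S_1$ and $\mathbf S_2$, then
$$E(f-g)^2=\Pr(\mathbf S_1\oplus\mathbf S_2),\qquad \mathrm{Var}\,f\ge s/2.\tag{1}$$
So every split is $\frac12(1-\mathrm{corr}^2)$-expanding.

### 2.2 Assumptions about the features

**Definition 2** *Let $\kappa,\eta\ge1$. The distribution $\mu$ is $\kappa$-**soft** if $\mu(x^j)\le\kappa\mu(x)$ for all $x$ and $j$. It is $\eta$-**spectrally independent** if $\|\Sigma^U\|\le\eta$ for every $U$ and every value of $X_U$.*

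Softness passes to marginals and gives $1/\kappa\le\Sigma^U_{kk}\le1$ for $k\notin U$. For soft distributions, our definition of spectral independence therefore agrees with that of [2] up to constants.

Our sharpest bound uses one more assumption. Let $\mathcal E(\phi)=E\sum_j(\partial_j\phi)^2$ and $\mathrm{Ent}(F)=E[F\log F]-EF\log EF$.

**Definition 3** *The distribution $\mu$ satisfies a **log-Sobolev inequality** with constant $\alpha$ if $\mathrm{Ent}(\phi^2)\le\alpha\,\mathcal E(\phi)$ for all $\phi$.*

This is a strong form of the expansion in Example 1 of [4], where the second view is the first with one coordinate redrawn.

Throughout, the constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\kappa$ and $\eta$, and on $\alpha$ when Definition 3 is assumed.

#### 2.2.1 Examples

**Example 1:** Let $\mu(x)\propto\exp(\frac12x^\top Jx)$, where $0\preceq J\preceq0.99I$ and $J$ has bounded absolute row sums. This distribution is soft and spectrally independent [15], and it satisfies a log-Sobolev inequality [6].

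**Example 2:** Suppose that features compete, so that the set $T$ of features present has probability proportional to $\det M_{T,T}$. Here $M$ is symmetric with spectrum in $[1/\kappa,\kappa]$. Ratios of neighboring minors are Schur complements, so $\mu$ is $\kappa$-soft. Every conditioning is again determinantal, with some kernel $0\preceq P\preceq I$. Its covariance is $4(\mathrm{diag}\,P-P\circ P)\preceq4I$.

**Example 3:** For even $k$, the *budget distribution* on $\{\pm1\}^k$ is $\nu_k(x)\propto\exp(-|\sum_ix_i|)$. It models documents of nearly fixed length. Appendix A shows that it meets Definitions 2 and 3 with absolute constants.

All three assumptions are preserved by taking independent products and by hiding any set of features.

## 3 The Main Result

Assume that $\mu$ is $\kappa$-soft and $\eta$-spectrally independent. Fix $1/n\le\theta\le1/2$ and $0<\delta\le1/2$. Delete each feature independently with probability $\theta$, and let $\Lambda$ be the set of features that survive.

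We will follow two $n\times n$ matrices as features are revealed. For distinct $j,k\in U$, put
$$R^U_j=\frac{\mu_U(x^j)}{\mu_U(x)},\qquad R^U_{jk}=\frac{\mu_U(x^{jk})}{\mu_U(x)},\qquad H^U_{jk}=R_j^UR_k^U-R_{jk}^U .$$
All other entries of $H^U$ are zero. This is a discrete Hessian of $-\log\mu_U$. Let $h^U$ be the largest Euclidean norm of one of its columns.

For a function $\phi$, let $D^U\phi$ be the vector with entries $D^U_j\phi=R^U_j\,\partial_jE_U\phi$ for $j\in U$, and zero elsewhere. Let $G^U$ be the matrix whose $k$th row is $D^Ux_k$. It records how the predicted features respond to flips of the revealed ones.

For $j\in U\subseteq U'$ and any function $\psi$ of $x_{U'}$, writing out the conditional expectation gives
$$E_U\big[R_j^{U'}(X)\,\psi(X^j)\big]=R_j^U(X)\,(E_U\psi)(X^j).\tag{2}$$
In particular $E_UR_j^{U'}=R_j^U$. Likewise $E_UR_{jk}^{U'}=R_{jk}^U$ for $j,k\in U$.

Now let $j\in U$ and $k\notin U$. A function of one bit is affine, so
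$$E_{U+k}\phi=E_U\phi+u_k\,(X_k-E_UX_k),\qquad u_k=\mathrm{Cov}(\phi,X_k\mid X_U)/\Sigma^U_{kk}.\tag{3}$$
Taking $\psi=x_k$ in (2) shows that $\mathrm{Cov}(R_j^{U+k},X_k\mid X_U)=G^U_{kj}$. Hence
$$R_j^{U+k}=R_j^U+G_{kj}^U\,(X_k-E_UX_k)/\Sigma_{kk}^U.\tag{4}$$
By (3) and (4), $E_U[R_j^{U+k}E_{U+k}\phi]=R_j^UE_U\phi+u_kG^U_{kj}$. Subtracting this from (2) with $\psi=E_{U+k}\phi$ gives
$$D_j^U\phi=E_U\big[D_j^{U+k}\phi\big]+u_kG_{kj}^U.\tag{5}$$
Finally, flip $x_k$ in (3) and (4), and use $H_{jk}=R_k(x)(R_j(x)-R_j(x^k))$. This identifies the new columns:
$$G^{U+k}e_k=-b\,\Sigma^Ue_k,\qquad H^{U+k}e_k=b\,(G^U)^\top e_k,\qquad b=\frac{2x_kR_k^{U+k}}{\Sigma_{kk}^U}.\tag{6}$$
Here $|b|\le2\kappa^2$. Since $|\Sigma^Ue_k|^2\le\eta$ and $|H_{jk}|\le\kappa^2$, we always have the crude bounds
$$\|G^U\|^2,\ \|H^U\|,\ (h^U)^2\ \lesssim\ |U|.\tag{7}$$

Equation (6) bounds a new column of $G$ in terms of $\Sigma$, and a new column of $H$ in terms of $G$. Our first lemma turns control of new columns into control of all columns.

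Order the features uniformly at random, independently of $X$, and let $\Lambda_t$ consist of the first $t$. A subscript $t$ stands for the superscript $\Lambda_t$. Let $\mathcal F_t$ record the first $t$ features and their values.

**Lemma 1** *For each $U$ and $k\notin U$, let $Y(U,k)$ be an $n\times n$ matrix, possibly depending on $X$, with $0\preceq Y(U,k)\preceq MI$. For $0\le t<t+\ell\le n$, put*
$$\overrightarrow Y=\sum_{i=t}^{t+\ell-1}\frac1{n-i}\sum_{k\notin\Lambda_i}Y(\Lambda_i,k),\qquad \overleftarrow Y=\sum_{i=t+1}^{t+\ell}\frac1i\sum_{k\in\Lambda_i}Y(\Lambda_i\setminus\{k\},k).$$
*Then $\|\overleftarrow Y\|\le4\|\overrightarrow Y\|+4Mq$ with probability at least $1-2ne^{-q}$.*

**Proof:** Condition on $X$ and scale so that $M=1$. Let $Y^*$ be the sum of $Y(\Lambda_i,k)$ over the $\ell$ steps actually taken. Its conditional means add up to $\overrightarrow Y$ when we add the features one at a time. They add up to $\overleftarrow Y$ when we start from $\Lambda_{t+\ell}$ and remove them one at a time.

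For adapted symmetric $n\times n$ matrices $W_i$, Tropp [23] shows that
$$E\,\mathrm{tr}\exp\Big(\sum_i W_i-\sum_i\log E[e^{W_i}\mid\text{past}]\Big)\le n.$$
We have $e^Y\preceq I+2Y$ and $e^{-Y}\preceq I-Y/2$, and $\log P\preceq P-I$ for positive definite $P$. Apply the inequality forwards with $W=Y$ and backwards with $W=-Y$. By Markov's inequality, each of
$$Y^*-2\overrightarrow Y\preceq qI,\qquad \tfrac12\overleftarrow Y-Y^*\preceq qI$$
fails with probability at most $ne^{-q}$. Adding them proves the lemma. ∎

Call a nonnegative random variable $W$ *of scale $M$* if $\|W\|_q\lesssim Mq$ for all $q\ge2\log n$. Equivalently, $\Pr(W>CMq)\le e^{-q}$ for these $q$. The property survives averaging, conditional expectation, and taking the maximum of $O(n)$ variables.

**Lemma 2** *For every $t<n$, the variable $\|G_t\|^2$ is of scale $n/(n-t)$.*

**Proof:** Fix $q\ge2\log n$ and let
$$Q=\max_{t<n}\sqrt{n-t}\,\big\|\,\|G_t\|\,\big\|_q .$$
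It suffices to show that $Q\lesssim\sqrt{qn}$. Let $t$ attain the maximum, and put $r=n-t$ and $\ell=\lfloor r/(8\kappa\eta)\rfloor$. If $\ell=0$, the claim follows from (7).

Otherwise apply Lemma 1 to $Y(U,k)=\Sigma^Ue_ke_k^\top\Sigma^U$, with $M=\eta$. Since $\sum_kY(U,k)=(\Sigma^U)^2$, we have $\|\overrightarrow Y\|\le\eta^2$. By (6), the variable
$$W=\Big\|\frac1\ell\sum_{i=t+1}^{t+\ell}G_iG_i^\top\Big\|$$
is $O(n/\ell)\cdot\|\overleftarrow Y\|$, so it is of scale $n/r$.

We next pass from this time average to time $t$. Apply (5) repeatedly to $\phi(x)=\langle a,x\rangle$, where $|a|=1$, and average over the order. For $t'>t$, on the coordinates in $\Lambda_t$, this gives
$$G_t^\top a=E\Big[G_{t'}^\top a+\sum_{i=t}^{t'-1}\frac{G_i^\top u^{(i)}}{n-i}\ \Big|\ \mathcal F_t\Big].$$
Here $u^{(i)}$ is the vector of coefficients (3) at $U=\Lambda_i$, so $|u^{(i)}|\le\kappa|\Sigma_ia|\le\kappa\eta$.

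The identity holds for every $a$, so we may choose an $\mathcal F_t$-measurable $a$ with $|G_t^\top a|=\|G_t\|$. Averaging over $t<t'\le t+\ell$ gives
$$\|G_t\|\le E\Big[\sqrt W+\frac{2\kappa\eta}{r}\sum_{i=t}^{t+\ell-1}\|G_i\|\ \Big|\ \mathcal F_t\Big].$$
Take $L^q$ norms and multiply by $\sqrt r$. Since $n-i\ge r/2$, we obtain $Q\le C\sqrt{qn}+\frac{\sqrt2}4Q$. ∎

**Lemma 3** *For every $t<n$, the variables $h_t^2$ and $\|H_t\|$ are of scale $n/(n-t)$.*

**Proof:** Given $\Lambda_t$ and $X$, the last feature added is uniform in $\Lambda_t$. So (6) gives
$$Eh_t^{2q}\le n\,E\big(4\kappa^4\|G_{t-1}\|^2\big)^q,$$
and the claim about $h_t$ follows from Lemma 2. (For $t=0$ there is nothing to prove.)

Put $r=n-t$ and $\ell=\lfloor r/2\rfloor$. By (7) we may assume $\ell\ge1$. Fix $q\ge2\log n$ and let $M=Cqn/r$. With probability at least $1-e^{-q}$, both $\|G_i\|^2\le M$ and $h_i^2\le M$ for all $t\le i\le t+\ell$.

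Apply Lemma 1 to $Y(U,k)=vv^\top\mathbf 1[|v|^2\le M]$, where $v=H^{U+k}e_k$. On the event just described, $\|\overrightarrow Y\|\lesssim M$ by (6), and $\overleftarrow Y\succeq\frac1n\sum_{i=t+1}^{t+\ell}H_i^2$. So, with probability $1-O(ne^{-q})$,
$$\Big\|\frac1\ell\sum_{i=t+1}^{t+\ell}H_i\Big\|^2\le\Big\|\frac1\ell\sum_{i=t+1}^{t+\ell}H_i^2\Big\|\lesssim\frac n\ell Mq\lesssim\Big(\frac{qn}r\Big)^2.$$
Thus the norm of the time average of $H_i$ is of scale $n/r$.

For $t<i\le t+\ell$, let $\Gamma_i$ be the covariance matrix of $(R_j^{\Lambda_i})_{j\in\Lambda_t}$ given $\mathcal F_t$. Both $R_j$ and $R_{jk}$ are martingales. Therefore, on $\Lambda_t\times\Lambda_t$,
$$H_t=E[H_i\mid\mathcal F_t]-\Gamma_i+\mathrm{diag}\,\Gamma_i.\tag{8}$$
Adding the covariances of the increments (4) gives
$$\|\Gamma_i\|\le\sum_{i'=t}^{i-1}\frac{\kappa}{n-i'}\,E\big[\|G_{i'}\|^2\mid\mathcal F_t\big],$$
which is of scale $n/r$ by Lemma 2. Averaging (8) over $i$ finishes the proof. ∎

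We can realize the surviving set as $\Lambda=\Lambda_N$, where $N$ is an independent binomial variable. Given $\Lambda$, the order of its elements is uniform. Put
$$Z=1+\|H^\Lambda\|+(h^\Lambda)^2+\max_{t\le N}\|G_t\|^2,\qquad K_\tau=\frac{C_1}\theta\log\frac n{\delta\tau},$$
where $C_1$ is a large constant. Call $\Lambda$ *good* if $\Pr(Z>K_\tau\mid\Lambda)\le(\tau/n)^{10}$ for all $0<\tau\le1/2$.

**Lemma 4** *The set $\Lambda$ is good with probability at least $1-\delta$.*

**Proof:** Given any $N$ with $n-N\ge\theta n/2$, the variable $Z$ is of scale $1/\theta$ by Lemmas 2 and 3. So $E[e^{c\theta Z}\mid N]\lesssim n^2$ for a small constant $c$. The other values of $N$ have probability at most $e^{-\theta n/8}$, and $Z\lesssim n$ by (7). For small $c$ they contribute at most $1$ to $Ee^{c\theta Z}$.

Hence $E[e^{c\theta Z}\mid\Lambda]\lesssim n^2/\delta$ with probability at least $1-\delta$. Every such $\Lambda$ is good, by Markov's inequality. ∎

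From now on fix a good $\Lambda$, and consider only functions of $x_\Lambda$. It costs nothing to allow many overlapping views. Let $V$ be any random subset of $\Lambda$, independent of $X$, that omits each feature with probability at least $\gamma>0$. Put
$$\mathcal D(f)=\gamma^{-1}E\,\mathrm{Var}(f\mid V,X_V).$$
The next lemma says that a function which can be read from the views is close to one that is insensitive to single flips.

**Lemma 5** *Let $f$ take values in $[0,1]$, let $0<\tau\le1/2$, and let $K=K_\tau$. There is a function $\phi$ with values in $[0,1]$ such that*
$$K\|f-\phi\|_2^2+\mathcal E(\phi)\lesssim K\,\mathcal D(f)+\tau.$$

**Proof:** We work in $L^2(\mu_\Lambda)$ and drop the superscript $\Lambda$. The adjoint of $\partial_j$ is $\partial_j^*\psi(x)=R_j(x)\psi(x^j)-\psi(x)$. Let
$$L_j=\partial_j^*\partial_j=-(1+R_j)\partial_j,\qquad L_S=\sum_{j\in S}L_j,\qquad L=L_\Lambda.$$
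Since $-L$ generates a Markov chain, $\phi=K(K+L)^{-1}f$ takes values in $[0,1]$. We have $L\phi=K(f-\phi)$, so the quantity to be bounded is
$$I:=K\|f-\phi\|_2^2+\mathcal E(\phi)=\langle f,L\phi\rangle.$$

For $j\ne k$, direct calculation gives
$$(\partial_j\partial_k^*-\partial_k^*\partial_j)\psi(x)=\big(R_k(x^j)-R_k(x)\big)\psi(x^{jk})=-\frac{H_{jk}}{R_j}\,\psi(x^{jk}).$$
Take $\psi=\partial_k\phi$, for which $\psi(x^{jk})=-(\partial_k\phi+\partial_j\partial_k\phi)(x)$. Pairing with $\partial_j\phi$ yields
$$\langle L_j\phi,L_k\phi\rangle=E(\partial_j\partial_k\phi)^2+E\Big[\frac{\partial_j\phi}{R_j}\,H_{jk}\,(\partial_k\phi+\partial_j\partial_k\phi)\Big].\tag{9}$$

For $S\subseteq\Lambda$, put $g_S=\sum_{j\in S}(\partial_j\phi)^2$ and $T_S=\sum_{j\ne k\in S}(\partial_j\partial_k\phi)^2$. Summed over $j\ne k\in S$, the bracket in (9) has absolute value at most
$$\kappa\|H\|g_S+\kappa h\sqrt{g_ST_S}\le\tfrac12T_S+CZg_S.$$
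The terms with $j=k$ contribute at most $(1+\kappa)^2Eg_S$ to $\|L_S\phi\|_2^2$. Therefore
$$\tfrac12ET_S-C\,E[Zg_S]\ \le\ \|L_S\phi\|_2^2\ \le\ \tfrac32ET_S+C\,E[Zg_S].\tag{10}$$
Since $\Lambda$ is good and $Zg_\Lambda\lesssim n^2$, we have $E[Zg_\Lambda]\lesssim K\mathcal E(\phi)+\tau^2$. Also $\|L\phi\|_2^2\le KI$. The left inequality in (10), with $S=\Lambda$, now gives
$$ET_\Lambda+E[Zg_\Lambda]\lesssim KI+\tau^2.$$

Choose a random $S\subseteq\Lambda\setminus V$, by thinning, that contains each feature with probability exactly $\gamma$. The right inequality in (10) gives
$$\operatorname*{avg}_S\|L_S\phi\|_2^2\lesssim\gamma\,(KI+\tau^2).$$
The operator $L_S$ is self-adjoint and kills every function of $x_V$. Hence
$$\gamma I=\operatorname*{avg}_{V,S}\langle f-E_Vf,\,L_S\phi\rangle\lesssim\sqrt{\gamma\,\mathcal D(f)}\,\sqrt{\gamma\,(KI+\tau^2)}.$$
If $KI\ge\tau^2$, this gives $I\lesssim K\mathcal D(f)$. Otherwise $I\le\tau$. ∎

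It remains to show that a function insensitive to single flips is nearly constant. A log-Sobolev inequality gives this directly. Without one we use the following lemma.

**Lemma 6** *If $\phi$ takes values in $[0,1]$ and $0<\tau\le1/2$, then $\mathrm{Var}\,\phi\lesssim K_\tau^{2\kappa\eta}\,(\mathcal E(\phi)+\tau)$.*

**Proof:** If $N<8\kappa\eta$, then $\mu_\Lambda$ is within a constant factor of uniform, and the claim is the Poincaré inequality on the cube. Otherwise put
$$K'=\min(K_\tau,N),\qquad \ell=\min\big(\lceil2\kappa\eta N/K'\rceil,\lfloor N/2\rfloor\big).$$
Then $\ell\ge2\kappa\eta$ and $\ell=\Theta(N/K')$.

Reveal $\Lambda$ in its random order. Let $v_t=E\,\mathrm{Var}(\phi\mid\mathcal F_t)$ and $d_t^2=E|D^{\Lambda_t}\phi|^2$. Let $u^{(t)}$ be the vector of coefficients (3) for $k\in\Lambda\setminus\Lambda_t$.

The first step is the standard one from [13]. Spectral independence gives $|\mathrm{Cov}(\phi,X\mid\mathcal F_t)|^2\le\eta\,\mathrm{Var}(\phi\mid\mathcal F_t)$. By (3), $v_t-v_{t+1}\le\kappa\eta\,v_t/(N-t)$, and so
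$$v_{N-\ell}\ge(\ell/N)^{2\kappa\eta}\,\mathrm{Var}\,\phi.\tag{11}$$

Now let $N-\ell\le t<N$. We have $|\partial_kE_{U+k}\phi|=2|u_k|$, and the last feature added is uniform in $\Lambda_{t+1}$. Therefore
$$v_t-v_{t+1}\le\frac{E|u^{(t)}|^2}{N-t}\lesssim\frac{d_{t+1}^2}N.\tag{12}$$
By (7) and goodness, $\|G_t\|^2\lesssim K'$ except with probability $(\tau/n)^{10}$. On the exceptional event, $|G_t^\top u^{(t)}|\lesssim n$. Averaging (5) over $k$ and using (12) gives
$$d_t\le d_{t+1}+\frac{(E|G_t^\top u^{(t)}|^2)^{1/2}}{N-t}\le\Big(1+C\sqrt{\frac{K'}{N(N-t)}}\Big)d_{t+1}+\frac{C\tau}n.$$
The product of these $\ell$ factors is $\exp O(\sqrt{K'\ell/N})=O(1)$. Since $d_N^2\le\kappa^2\mathcal E(\phi)$, we get $d_t^2\lesssim\mathcal E(\phi)+\tau$ throughout this range.

Summing (12) and using $v_N=0$ gives $v_{N-\ell}\lesssim\mathcal E(\phi)+\tau$. Combine this with (11). ∎

**Theorem 1** *Let $\mu$ be a $\kappa$-soft, $\eta$-spectrally independent distribution on $\{\pm1\}^n$, and let $1/n\le\theta\le1/2$ and $0<\delta\le1/2$. Delete each feature independently with probability $\theta$. With probability at least $1-\delta$, the following statements hold simultaneously for all disjoint sets $A,B$ of surviving features.*

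*(a) For all $\mathbf S_1,\mathbf S_2$ and $s>0$ as in Definition 1,*
$$\Pr(\mathbf S_1\oplus\mathbf S_2)\ge c\,s\,\Big(\frac\theta{\log(n/(\delta s))}\Big)^{2\kappa\eta+1}.$$

*(b) Suppose that $\mu$ also satisfies a log-Sobolev inequality with constant $\alpha$, and let $\epsilon=c\,\theta/\log(n/\delta)$. Then $1-\mathrm{corr}(A,B)^2\ge2\epsilon$, so the split is $\epsilon$-expanding. More generally,*
$$E\,\mathrm{Var}(f\mid V,X_V)\ge2\epsilon\gamma\,\mathrm{Var}\,f$$
*for every function $f$ of the surviving features, and every random set $V$ of them that is independent of $X$ and omits each with probability at least $\gamma$.*

**Proof:** By Lemma 4 we may assume that $\Lambda$ is good. Given a split, let $V$ be $A$ or $\Lambda\setminus A$ with equal probability. Then $\gamma=1/2$, and for $f=f(x_A)$ and $g=g(x_B)$,
$$\mathcal D(f)=E\,\mathrm{Var}(f\mid X_{\Lambda\setminus A})\le E(f-g)^2.\tag{13}$$

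(a) Let $f$ be the indicator of $\mathbf S_1$, and take $\phi$ from Lemma 5. By (1) and Lemmas 5 and 6,
$$s\lesssim\|f-\phi\|_2^2+\mathrm{Var}\,\phi\lesssim K_\tau^{2\kappa\eta+1}\,\mathcal D(f)+K_\tau^{2\kappa\eta}\,\tau.$$
Choose $\tau=(\delta s/n)^{C_2}$ for a large constant $C_2$. Since $\theta\ge1/n$, the last term can be absorbed into the left side. Also $K_\tau\lesssim\theta^{-1}\log(n/(\delta s))$. Now apply (13) and (1).

(b) We use the capacity form of the log-Sobolev inequality [5], followed by dyadic truncation [3]. Let $V$ be arbitrary. We claim that if $F$ takes values in $[0,1]$, with $\Pr(F=0)\ge1/2$ and $\Pr(F=1)=p>0$, then
$$\mathcal D(F)\gtrsim\theta p/\log(n/\delta).\tag{14}$$

Take $\phi$ from Lemma 5 with $\tau=c_2p$, where $c_2$ is small. We first show that
$$K_\tau\|F-\phi\|_2^2+\mathcal E(\phi)\gtrsim p\log(1/p),\tag{15}$$
with a constant independent of $c_2$. This is clear if $\|F-\phi\|_2^2\ge p/64$, because $K_\tau\ge\log(1/p)$.

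Otherwise let $\psi$ be $2\phi-\frac12$ clipped to $[0,1]$. By Markov's inequality, $p':=\Pr(\psi=1)\ge p/2$ and $\Pr(\psi=0)\ge1/4$. Recall that $\mathrm{Ent}(\psi^2)\ge E[\psi^2w]$ whenever $Ee^w\le1$. Take $w=-\infty$ where $\psi=0$, take $w=\log(1+1/(4p'))$ where $\psi=1$, and take $w=0$ elsewhere. Then
$$4\alpha\,\mathcal E(\phi)\ge\mathrm{Ent}(\psi^2)\ge p'\log\Big(1+\frac1{4p'}\Big)\gtrsim p\log\frac1p.$$
This proves (15). For small $c_2$, Lemma 5 now gives
$$\mathcal D(F)\gtrsim\frac{\theta p\log(1/p)}{\log(n/(\delta p))},$$
which implies (14) since $p\le1/2$.

Now let $f$ be arbitrary, shifted to have median $0$. For $i\in\mathbb Z$, let $F_i$ be $2^{-i}f-1$ clipped to $[0,1]$. We can write $\mathcal D(f)=\frac1{2\gamma}E(f(X)-f(X'))^2$, where $X'$ is redrawn given $V$ and $X_V$. It follows that $\sum_i4^i\mathcal D(F_i)\le\mathcal D(f)$. By (14),
$$\mathcal D(f)\gtrsim\frac\theta{\log(n/\delta)}\sum_i4^i\Pr(f\ge2^{i+1})\gtrsim\frac\theta{\log(n/\delta)}\,E\max(f,0)^2.$$
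Adding the same bound for $-f$ proves the general statement. The statement about splits follows from (13) and (1). ∎

The theorem yields a co-training guarantee for data that has only one view. We use Theorem 1 of [4], which assumes that each view determines the label, that both base learners learn from positive data only, and that the positive class is $\epsilon$-expanding. Given correct initial confident sets of mass $\rho_{init}$, it shows that co-training reaches error $\epsilon_{fin}$ in $O(\epsilon^{-1}(\log(1/\epsilon_{fin})+1/\rho_{init}))$ rounds.

**Corollary 1** *Let the target be a conjunction over $d$ binary features. Suppose that it leaves at least three features free, and that on positive examples the free features meet Definitions 2 and 3. Suppose also that every negative example violates at least $m=C\log(d/(\delta\rho_{init}\epsilon_{fin}))$ literals. Send each feature to the first view, the second view, or neither, uniformly at random. Given correct initial confident sets of mass $\rho_{init}$, co-training reaches error $\epsilon_{fin}$ with probability $1-\delta$, in polynomial time and*
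$$O\big(\log(d/\delta)\,(\log(1/\epsilon_{fin})+1/\rho_{init})\big)$$
*rounds.*

**Proof:** Apply Theorem 1(b) to the free features, with $\theta=1/3$. The other features are constant on positive examples. So the split is $\Omega(1/\log(d/\delta))$-expanding with probability $1-\delta/4$.

Call a negative example *bad* if some view contains none of its violated literals. With probability $1-\delta/4$, the bad examples have mass at most $8(2/3)^m/\delta$. Once they are removed, the label is a conjunction in each view, and conjunctions are learnable from positive data only. The theorem of [4], run with error $\epsilon_{fin}/2$ and failure probability $\delta/4$, then uses polynomially many examples. For large $C$, none of these is bad with probability $1-\delta/4$, and the bad examples add at most $\epsilon_{fin}/2$ to the error. ∎

## 4 Tightness and the Role of the Assumptions

### 4.1 Deletion and the logarithm are necessary

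**Theorem 2** *There are distributions meeting Definitions 2 and 3 with absolute constants that have the following properties.*

*(a) For even $n$ and with no deletion, every partition of the features into two views of size at least $n/4$ has $1-\mathrm{corr}^2=O(1/n)$ and expansion $O(1/\sqrt n)$.*

*(b) For $n^{-1/2}\le\theta\le1/2$, a uniformly random partition of the surviving features has $1-\mathrm{corr}^2=O(\theta/\log n)$ and expansion $O(\sqrt{\theta/\log n})$, with probability $1-o(1)$.*

**Proof:** Let $X\sim\nu_k$, and partition its features into two parts of size at least $k/4$. Let $f$ be the sum over the first part, which has size $a$, and let $g$ be minus the sum over the second. The total $\sigma=f-g$ has exponential tails, so $E(f-g)^2=O(1)$. Exchangeability gives $EX_1X_2\ge-1/(k-1)$, and hence
$$\mathrm{Var}\,f\ge\frac{a(k-a)}{k-1}\ge\frac{3k}{16}.$$
Thus $1-\mathrm{corr}^2=O(1/k)$.

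Given any $\sigma$ with $|\sigma|\le k/2$, the variable $(f+a)/2$ is hypergeometric with variance $\Theta(k)$. Its atoms therefore have mass $O(1/\sqrt k)$. The events $\{f>0\}$ and $\{g>0\}$ each have probability $\frac12-O(1/\sqrt k)$. They differ only when $|f|\le|\sigma|$, which has probability $O(1/\sqrt k)$. Taking $k=n$ proves (a).

For (b), take independent copies of $\nu_k$ with $k=2\lfloor\log n/(20\theta)\rfloor$, and make any leftover features uniform. There are $\Omega(\sqrt n/\log n)$ blocks, and each escapes deletion entirely with probability $(1-\theta)^k\ge n^{-1/5}$. With probability $1-o(1)$, some block survives intact and has at least $k/4$ features in each view. Apply the calculation above to that block. ∎

### 4.2 Neither basic assumption can be dropped

Suppose the features come in identical pairs, with the pairs independent and uniform. This distribution is $2$-spectrally independent but not soft. With high probability, a random partition of the surviving features separates some pair, and its expansion is then zero.

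Suppose instead that $\mu$ is an equal mixture of the product distributions with all means $\frac12$ and with all means $-\frac12$. This distribution is $3$-soft, but its covariance has norm $\Theta(n)$. Two views of linear size both identify the mixture component with exponentially small error, so their expansion is exponentially small.

## 5 Conclusions

For soft, spectrally independent binary features, co-training does not depend on finding views that expand. After a random deletion, every split expands on sets of non-negligible mass. Under a log-Sobolev inequality it expands on all sets, and for constant deletion rate the worst-case correlation gap is exactly of order $1/\log n$. What remains to be checked in an application is that each view carries the label.

Three questions remain open here. In terms of Definition 1, our bounds leave the worst-case expansion between $1/\log n$ and $1/\sqrt{\log n}$. We do not know whether softness and a log-Sobolev inequality suffice without control of the conditional covariances. Finally, our constants depend on $\kappa$, so features as rare as individual words would call for a weighted version of the argument.

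## References

[1] V. L. Alev, F. G. Jeronimo, and M. Tulsiani. Approximating constraint satisfaction problems on high-dimensional expanders. In *FOCS*, 2019.

[2] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[3] D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.*, 44, 1995.

[4] M.-F. Balcan, A. Blum, and K. Yang. Co-training and expansion: Towards bridging theory and practice. In *NIPS*, 2004.

[5] F. Barthe and C. Roberto. Sobolev inequalities for probability measures on the real line. *Studia Math.*, 159, 2003.

[6] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276, 2019.

[7] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda. On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. *Electron. J. Probab.*, 27, 2022.

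[8] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[9] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232, 2006.

[10] P. Caputo, Z. Chen, and D. Parisi. Factorizations of relative entropy using stochastic localization. Preprint, 2025.

[11] G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[12] M. Chen, K. Q. Weinberger, and Y. Chen. Automatic feature decomposition for single view co-training. In *ICML*, 2011.

[13] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[14] Y. Dikstein and I. Dinur. Agreement testing theorems on layered set systems. In *FOCS*, 2019.

[15] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182, 2022.

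[16] V. Jain, H. T. Pham, and T. D. Vuong. Spectral independence, coupling with the stationary distribution, and the spectral gap of the Glauber dynamics. arXiv:2105.01201, 2021.

[17] Y. Kwon, G. Jones, and Q. Qin. Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229, 2026.

[18] T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.*, 26, 1998.

[19] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[20] K. Nigam and R. Ghani. Analyzing the effectiveness and applicability of co-training. In *CIKM*, 2000.

[21] R. Peyre. Tensorizing maximal correlations. arXiv:1004.1602, 2010.

[22] O. S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.*, 64, 1985.

[23] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16, 2011.

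[24] C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. In *ICLR*, 2021.

## A Checking the budget distribution

**Theorem 3** *For every even $k$, the distribution $\nu_k$ is $e^2$-soft and $4$-spectrally independent, and it satisfies a log-Sobolev inequality with an absolute constant.*

**Proof:** Softness is immediate. After any conditioning, the $\ell$ free features are exchangeable. The number $Y$ of them equal to $+1$ has law $P(y)\propto\binom\ell yw(y)$, where $w$ is log-concave. So $g(y)=(y+1)P(y+1)/P(y)$ is nonincreasing, and
$$E\,Y(Y-1)=E\,Yg(Y)\le EY\cdot Eg(Y)=(EY)^2.$$
Thus $\mathrm{Var}\,Y\le\ell$. The covariance has eigenvalue $4\,\mathrm{Var}\,Y/\ell\le4$ on the all-ones vector. On its orthogonal complement the eigenvalue is half the variance of the difference of two free features, which is at most $2$.

For the log-Sobolev inequality, let level $i$ be the set $\{\sum_j x_j=2i\}$, and let $\pi_i$ be its mass. Each step away from level $0$ multiplies the mass by at most $e^{-2}$. Log-concavity of the binomial coefficients gives $\log(1/\pi_i)\lesssim1+|i|$.

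Rothaus's lemma [22] states that $\mathrm{Ent}((\phi+z)^2)\le\mathrm{Ent}(\phi^2)+2E\phi^2$ for every constant $z$. So it suffices to bound $\mathrm{Ent}(\phi^2)+E\phi^2$ when $\phi$ has mean zero on level $0$.

Let $a_i^2$ be the mean of $\phi^2$ on level $i$. For $i\ne0$, let $b_i^2$ be the mean squared difference of $\phi$ across the edges from level $i$ to the next level towards $0$, and put $b_0=b_1$. Every point outside level $0$ has at least $k/2$ such edges, and $\pi_0\lesssim\pi_1$. Hence
$$k\sum_i\pi_ib_i^2\lesssim\mathcal E(\phi).$$

For $|i|\le k/4$, Lee and Yau [18] bound the entropy of $\phi^2$ on level $i$ by $O(k)$ times the mean squared change of $\phi$ under a random swap of two unequal features. A swap consists of two flips, so this entropy is $O(kb_i^2)$. The corresponding Poincaré inequality gives $a_0^2\lesssim kb_0^2$. For $|i|>k/4$, the entropy on level $i$ is at most $ka_i^2\le4|i|a_i^2$. The entropy between levels is at most $\sum_i\pi_ia_i^2\log(1/\pi_i)$. With $\omega_i=(1+|i|)\pi_i$, the chain rule for entropy therefore gives
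$$\mathrm{Ent}(\phi^2)+E\phi^2\lesssim k\sum_i\pi_ib_i^2+\sum_i\omega_ia_i^2.$$

For $i>0$, the triangle inequality gives $a_i\le a_0+b_1+\dots+b_i$, and the same holds symmetrically for $i<0$. The weights $\omega_i$ decay geometrically away from $0$, so Young's convolution inequality gives
$$\sum_i\omega_ia_i^2\lesssim a_0^2+\sum_i\omega_ib_i^2\lesssim k\sum_i\pi_ib_i^2\lesssim\mathcal E(\phi).$$
This proves the log-Sobolev inequality. ∎
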